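\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Double descent from the angle to a random subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belkin, Hsu, and Xu exhibited ``double descent'' through an exact formula for the risk of the least squares/least norm predictor with Gaussian features. This article gives a short, self-contained proof of their formula that uses no Wishart theory and inverts no Gram matrix. Once the noise is regarded as one more feature, both terms of the risk are determined by the angle between a fixed vector and a random null space. The signal contributes a squared cosine and the noise a squared secant, so one elementary lemma evaluates both. The same argument yields the accompanying concentration bounds.
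\end{abstract}

\section{Introduction}

``Double descent'' \cite{BHMM19} is the pattern in which the test risk of a model peaks when its number of parameters $p$ reaches the sample size $n$, and then falls as further parameters are added. The main theorem of Belkin, Hsu, and Xu \cite[Theorem~1]{BHX20} establishes this pattern for linear regression on a subset of Gaussian features, by computing the risk exactly for finite $n$ and $p$.

Their formula has two terms. The first is the part of the signal that lies in the null space of the design matrix, and it is easily evaluated by symmetry. The second is the cost of fitting the noise. It produces the peak, and the usual proof spends most of its effort there, computing the mean of an inverse Wishart matrix.

In this article, we show that the second term needs no random matrix calculation of its own. Append the noise to the design matrix as an extra column. Then the noise term is the \emph{reciprocal} of a quantity of the same form as the signal term, by the Cauchy--Schwarz inequality. The symmetry argument for the first term therefore handles the second as well, and only a one-dimensional integral remains. The resulting proof covers $p<n$, $p>n$, and the infinite values at the peak.

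\subsection{Related works}

The formula for $p\le n$ goes back to Breiman and Freedman \cite{BF83}, and it is quoted from them in \cite{BHX20}. For $p\ge n$, the proof in \cite{BHX20} expresses the noise term through the trace of an inverse Gram matrix and quotes the distribution of its diagonal entries. Wishart expectations are also used in Bach's textbook treatment \cite{Bac24}, and in Epperly and Webber's recent analysis of the analogous formula for sketched least squares \cite{EW26}.

The shortest self-contained version of that proof known to us uses the ``negative second moment'' identity \cite[Lemma~A.4]{TV10}. After the symmetry argument for the signal, it writes the noise term as a trace, shows that each diagonal entry of the inverse Gram matrix is the inverse squared distance from one row to the span of the others, and finds the law of that distance by a second probabilistic argument. We replace these three steps with the deterministic identity \eqref{eq:secant} below. We keep the orthogonal decomposition of the error from \cite{BHX20} and, like the usual proof, we need the mean of a reciprocal $\chi^2$ variable.

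The ingredients of our proof have earlier sources. Reading an inverse Wishart quadratic form as a function of an angle is the idea of Hotelling's geometric derivation of the $T^2$ distribution \cite{Hot31}. The closest work on regression is that of Mourtada \cite[Section~2.2]{Mou19}, who expresses the risk for $p\le n$ through the leverage of an additional sample. His identity, obtained from the Sherman--Morrison formula, is equivalent to \eqref{eq:secant} for the transposed design. He uses it for a distribution-free lower bound and cites the literature for the exact Gaussian value. Trading a random subspace for a random vector is familiar from the Johnson--Lindenstrauss lemma \cite{DG03}. That device, and the exchange of $n$ with $p$, both occur in the concentration analysis of \cite{BHX20}. Our contribution is to combine these ideas so that a single lemma gives the whole risk curve.

\section{Gaussian model}

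Fix $\beta\in\R^D$ and $\sigma>0$. Let $(x,\epsilon)$ be a standard normal vector in $\R^D\times\R$, and let
\[
  y = x^*\beta+\sigma\epsilon ,
\]
where $^*$ denotes the transpose. The training data are $n\ge1$ further independent draws of $(x,y)$, stored as the rows of $X\in\R^{n\times D}$ and the entries of $Y\in\R^n$. For a fixed set $T\subseteq\{1,\dots,D\}$ of $p$ features, the least squares/least norm estimator is
\[
  \hat\beta_T := X_T^\dagger Y, \qquad \hat\beta_{T^c}:=0 .
\]
Here subscripts select coordinates or columns, and $^\dagger$ is the Moore--Penrose pseudoinverse.

We write $P_A$ for the orthogonal projection onto the null space of a matrix $A$. The basic properties of the pseudoinverse that we need are these: $P_A=I-A^\dagger A$; $(A^*)^\dagger=(A^\dagger)^*$; and $A^\dagger b$ is orthogonal to the null space of $A$ and is the shortest solution of $Av=b$ whenever a solution exists. A matrix is called \emph{Gaussian} if its entries are independent standard normals. Such a matrix has full rank almost surely, because a maximal minor is a nonzero polynomial in the entries. Finally, $a_+:=\max\{a,0\}$, and a positive number divided by zero is $+\infty$.

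\subsection{Prediction risk}

The omitted features act as additional noise, so we put $s:=(\|\beta_{T^c}\|^2+\sigma^2)^{1/2}>0$.

\begin{theorem}[Belkin, Hsu, and Xu]
\label{thm:risk}
For every $n\ge1$ and every set $T$ of $p\ge1$ features,
\[
  \E[(y-x^*\hat\beta)^2]=
  \begin{cases}
    s^2\left(1+\frac{p}{n-p-1}\right) & \text{if } p\le n-2;\\[2pt]
    +\infty & \text{if } n-1\le p\le n+1;\\[2pt]
    \|\beta_T\|^2\left(1-\frac np\right)+s^2\left(1+\frac{n}{p-n-1}\right) & \text{if } p\ge n+2 .
  \end{cases}
\]
\end{theorem}

The original statement also allows $p=0$. Then $\hat\beta=0$ and the risk is $s^2$, which agrees with the first line when $n\ge2$. (The single case $(n,p)=(1,0)$ has to be excluded from the second line.) The risk for a uniformly random $T$ of size $p$ \cite[Corollary~1]{BHX20} follows by averaging, since each feature is then selected with probability $p/D$.

\subsection{Proof of Theorem~\ref{thm:risk}}
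\label{sec:proof}

For a unit vector $u$, the length $\|P_Au\|$ is the cosine of the angle between $u$ and the null space of $A$. We first compute the mean squared cosine and the mean squared secant.

\begin{lemma}
\label{lem:angle}
Let $A$ be an $m\times N$ Gaussian matrix with $1\le m\le N$, and let $u\in\R^N$ be a fixed unit vector. Then
\[
  \E\|P_Au\|^2=1-\frac mN
  \qquad\text{and, if $m<N$,}\qquad
  \E\frac1{\|P_Au\|^{2}}=1+\frac{m}{(N-m-2)_+}.
\]
\end{lemma}

\begin{proof}
For orthogonal $Q$, we have $\|P_AQu\|=\|P_{AQ}u\|$, and $AQ$ has the law of $A$. So the law of $\|P_Au\|$ does not depend on $u$, and we may take $u=z/\|z\|$ with $z$ standard normal and independent of $A$. Condition on $A$, and write $z$ in an orthonormal basis whose first $k:=N-m$ vectors span the null space. Its coordinates are still independent standard normals, so
\begin{equation}
\label{eq:law}
  \|P_Au\|^2\ \overset{d}{=}\ \frac{z_1^2+\dots+z_k^2}{z_1^2+\dots+z_N^2}.
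\end{equation}
This ratio has mean $k/N$ by symmetry. If $V$ is its numerator, then its reciprocal is $1+(z_{k+1}^2+\dots+z_N^2)/V$, which has mean $1+m\,\E[1/V]$ by independence. Finally, by Tonelli's theorem,
\[
  \E\frac1V=\int_0^\infty \E e^{-tV}\,dt=\int_0^\infty(1+2t)^{-k/2}\,dt=\frac1{(k-2)_+}. \qedhere
\]
\end{proof}

Now let $G:=X_T$, an $n\times p$ Gaussian matrix. Then $Y=G\beta_T+sg$, where $g\in\R^n$ is standard normal and independent of $G$. Hence $\beta_T-\hat\beta_T=P_G\beta_T-sG^\dagger g$, and the two vectors on the right are orthogonal. Since $(x,\epsilon)$ is isotropic, the risk given the training data is
\begin{equation}
\label{eq:split}
  L:=\E[(y-x^*\hat\beta)^2\mid X,Y]
  =\sigma^2+\|\beta-\hat\beta\|^2
  =\|P_G\beta_T\|^2+s^2\bigl(1+\|G^\dagger g\|^2\bigr).
\end{equation}

\paragraph{Interpolating regime ($p\ge n$).}
Form the $n\times(p+1)$ Gaussian matrix $A:=[\,G\mid -g\,]$, and let $e:=(0,\dots,0,1)\in\R^{p+1}$. We find the shortest null vector of $A$ with last coordinate $1$ in two ways.

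Such null vectors are exactly the vectors $(v,1)$ with $Gv=g$. They exist because $G$ has rank $n$, and the shortest is $(G^\dagger g,1)$. On the other hand, the last coordinate of a null vector $w$ is $w^*e=w^*P_Ae$. By Cauchy--Schwarz, the shortest $w$ for which this equals $1$ is $P_Ae/\|P_Ae\|^2$. Comparing lengths,
\begin{equation}
\label{eq:secant}
  1+\|G^\dagger g\|^2=\frac1{\|P_Ae\|^2}.
\end{equation}
Thus $L=\|P_G\beta_T\|^2+s^2/\|P_Ae\|^2$, and Lemma~\ref{lem:angle}, applied to $G$ and to $A$, gives
\[
  \E L=\|\beta_T\|^2\left(1-\frac np\right)+s^2\left(1+\frac{n}{(p-n-1)_+}\right).
\]

\paragraph{Classical regime ($p<n$).}
Here $P_G=0$. If $h\in\R^p$ is standard normal and independent of $(G,g)$, then
\[
  \E\|G^\dagger g\|^2=\E(h^*G^\dagger g)^2=\E\|(G^*)^\dagger h\|^2 .
\]
The right-hand side is the expectation just computed, with $n$ and $p$ exchanged. So \eqref{eq:split} gives
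\[
  \E L=s^2\left(1+\frac{p}{(n-p-1)_+}\right).
\]
The two formulas for $\E L$ cover all three cases of the theorem. \qed

\subsection{Concentration}

Since \eqref{eq:law} is an equality in distribution, the proof also determines the law of each term in \eqref{eq:split}. Concentration then reduces to tail bounds for scalar random variables.

\begin{theorem}
\label{thm:conc}
In the setting of Theorem~\ref{thm:risk}, let $m:=\min\{n,p\}$ and $k:=|n-p|+1$, and fix $\delta\in(0,1)$. Except with probability at most $2e^{-m\delta^2/8}+2e^{-k\delta^2/8}$,
\[
  \frac{1-\delta}{1+\delta}\cdot\frac mk\ \le\ \|G^\dagger g\|^2\ \le\ \frac{1+\delta}{1-\delta}\cdot\frac mk .
\]
If $p\le n$, then $P_G\beta_T=0$ almost surely. If $p>n$, then except with probability at most $2e^{-n\delta^2/12}$,
\[
  \left|\,\|P_G\beta_T\|^2-\left(1-\frac np\right)\|\beta_T\|^2\right|\ \le\ \delta\,\frac np\,\|\beta_T\|^2 .
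\]
\end{theorem}

Appendix~\ref{app:conc} contains the proof. Substituting these bounds into \eqref{eq:split} gives the intervals of \cite[Theorem~2]{BHX20} for $L$. (They are printed there for $\|\beta-\hat\beta\|^2=L-\sigma^2$, and should be read as intervals for $L$.) Our failure probability is no larger than theirs. The term $2e^{-n\delta^2/12}$ is common to both, and two of their other terms are at least $2e^{-m\delta^2/24}$ and $2e^{-k\delta^2/24}$, respectively. We need no estimates of extreme singular values and no union bound over diagonal entries.

\section{Discussion}

In the interpolating regime, a large null space hides much of the signal, but it also makes the noise cheap to fit. Lemma~\ref{lem:angle} measures these two effects by the squared cosine and the squared secant of a random angle. It also explains the width of the peak. The null space of the augmented matrix (formed after transposing, if $p<n$) has dimension $k=|n-p|+1$, and $\|z\|^{-2}$ is integrable near the origin of $\R^k$ only when $k\ge3$.

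The proof of the lemma uses only that $A$ has full rank and that its law is invariant under $A\mapsto AQ$. Consequently, for $p\ge n$, the same proof gives the same risk whenever $(x,\epsilon)$ is spherically symmetric with identity covariance and no atom at the origin. In that generality the Gram matrix need not be Wishart, and the noise need not be independent of the design. The separate Fourier series model of \cite{BHX20} lacks this rotational symmetry, and we make no claim about it.

\appendix

\section{Proof of Theorem~\ref{thm:conc}}
\label{app:conc}

For $p\ge n$, equations \eqref{eq:law} and \eqref{eq:secant} give Hotelling's law
\[
  \|G^\dagger g\|^2\ \overset{d}{=}\ U/V, \qquad U\sim\chi^2_m \text{ and } V\sim\chi^2_k \text{ independent}.
\]
The same holds for $p<n$. Indeed, given $G$, both $\|G^\dagger g\|^2$ and $\|(G^*)^\dagger h\|^2$ are distributed as $\sum_{i=1}^m z_i^2/\tau_i^2$, where the $\tau_i$ are the nonzero singular values of $G$ and the $z_i$ are independent standard normals. The first claim follows by applying to $U$ and $V$ the standard bound
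\[
  \Pr\bigl[\,|\chi^2_r-r|\ge\delta r\,\bigr]\le2e^{-r\delta^2/8},
\]
which holds for all $r\ge1$ and $\delta\in(0,1)$ \cite[Example~2.11]{Wai19}.

For $p>n$, equation \eqref{eq:law} shows that $\|P_G\beta_T\|^2$ is distributed as $(1-B)\|\beta_T\|^2$, where
\[
  B:=\frac{z_1^2+\dots+z_n^2}{z_1^2+\dots+z_p^2}.
\]
By \cite[Lemma~2.2]{DG03}, the quantity $\exp(n(1-b+\ln b)/2)$ bounds $\Pr[B\le bn/p]$ for $0<b<1$, and bounds $\Pr[B\ge bn/p]$ for $b>1$. For $b=1\pm\delta$ we have $1-b+\ln b\le-\delta^2/2+\delta^3/3\le-\delta^2/6$, which proves the last claim. For $p\le n$, the matrix $G$ has full column rank almost surely, so $P_G=0$. \qed

\end{document}
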